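\documentclass[12pt,reqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\bL}{\bar L}

\begin{document}

\begin{center}
{\sf\LARGE Cram\'er's Formula for $L$-statistics of\\[2mm]
Minimal Spanning Trees and Matroid Bases}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}
\noindent{\bf Abstract.} {\small
A sum trimmed from above is the weight of a minimal basis of a uniform matroid. We study linear combinations, with coefficients of bounded variation, of the ordered weights in a minimal basis of an arbitrary finite matroid with i.i.d.\ weights. Under a H\"older condition of order $\eps$ on the quantile transform and a lower bound on the variance, we prove Cram\'er's large deviation formula for $0\le x\le cN^{\eps/2}$, with relative error $O((1+x)N^{-\eps/2})$. Here $N$ is an effective size of the matroid, assumed large, and the exponent in the formula is the Legendre transform of the exact cumulant generating function. The constants do not depend on the matroid. For the total weight of the basis, with uniform or exponential weights, the conditions always hold with $\eps=1$. This gives the range and the remainder of the Cram\'er--Petrov theorem for minimal spanning trees of lattice boxes and of complete graphs. The zone of normal convergence $o(N^{\eps/(2(2+\eps))})$, found by Gribkova for trimmed $L$-statistics, is valid under our conditions for all matroids and is exact in this class.}
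\end{quote}

\section{Introduction and main results}

Let $X_1,\dots,X_n$ be independent random variables with a common distribution function $F$. We regard $X_e$ as the weight of the element $e$ of a loopless matroid $\mathcal M$ on $\{1,\dots,n\}$, with rank function $\rk$ and rank $r$ (see \cite{Ox} for the terminology). The numbers
\[
X_{(k)}=\min\bigl\{y:\ \rk\{e:X_e\le y\}\ge k\bigr\},\qquad k=1,\dots,r,
\]
are the weights accepted, one after another, by the greedy algorithm. In other words, they are the ordered weights in a basis of minimal total weight. Our object is the $L$-statistic
\begin{equation}\label{L}
L=\sum_{k=1}^r c_kX_{(k)},\qquad c_k\in\mathbb R .
\end{equation}
If $\mathcal M$ is free, that is, all sets are independent, then $L$ is an ordinary $L$-statistic, trimmed or not. If $\mathcal M$ is uniform and $c_k\equiv1$, then $L$ is the sum of the $r$ smallest observations. If $\mathcal M$ is the cycle matroid of a connected graph and $c_k\equiv 1$, then $L$ is the weight of the minimal spanning tree.

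We are interested in the tail probabilities of $L$, up to a small relative error. For ordinary heavily trimmed $L$-statistics, Gribkova \cite{G17} proved that the tails are equivalent to the normal tails for $x=o(n^{\eps/(2(2+\eps))})$, when the weight function is Lipschitz and $F^{-1}$ is H\"older of order $\eps$ near the two trimming points. Two questions arise. What formula holds beyond this zone? And does the result depend on trimming by rank, or does it hold for every greedy rule of discarding observations? Under the conditions stated below, one theorem answers both.

The earlier methods rely on the symmetry of the statistic. Bjerve \cite{Bj} and Callaert et al.\ \cite{CVV} write the order statistics as functions of sums of independent exponential variables with non-random coefficients. In \cite{G17} the sample is Winsorized at two quantiles, and the trimmed statistic is compared with a non-trimmed one. In a general matroid, every observation has its own random trimming level, which may depend on the whole sample. For spanning trees of a lattice this dependence is governed by percolation near the critical point.

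Our approach rests on two observations about the greedy algorithm run in continuous time.

1. The interaction of one element with all the others, measured by second differences of $L$, is controlled by the compensator of an increasing process that never exceeds~$2$. This holds for every matroid, and conditionally on every past.

2. Because the bound is conditional, it survives Cram\'er's change of measure. The interactions under the conjugate law satisfy a quadratic integral inequality. This yields a Stein identity for $L$ under that law, precise enough for a local estimate near the conjugate mean.

We briefly review related work. For sums of i.i.d.\ variables with an exponential moment, the theorem of Cram\'er and Petrov \cite[Ch.~VIII]{Pe} describes the tails for $x=o(\sqrt n)$ with relative error $O((1+x)/\sqrt n)$. Non-trimmed $L$-statistics with smooth weight functions were treated by Vandemaele and Veraverbeke \cite{VV}, Bentkus and Zitikis \cite{BZ} and Aleskeviciene \cite{Al}. For trimmed statistics, see \cite{CVV,G17,G16} and the saddlepoint approximations of Helmers et al.\ \cite{HJQZ}. For the minimal spanning tree of the complete graph there are the law of large numbers of Frieze \cite{Fr}, the central limit theorem of Janson \cite{Ja}, and exponential tail bounds (see Flaxman \cite{Fl}). For the box $[-m,m]^d\subset\mathbb Z^d$ with uniform weights, Chatterjee and Sen \cite{CS} bounded the absolute error of the normal approximation by $o(m^{-1/6}(\log m)^{1/4})$. For minimal spanning acycles, the central limit theorem was listed as an open question by Kanazawa et al.\ \cite{KTY}. As far as we know, no large deviation result with vanishing relative error has been published for these spanning tree and acycle models.

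We now state the results. Let $F^{-1}$ be the left-continuous inverse of $F$, with $F^{-1}(0)=F^{-1}(0+)$, and put $H(t)=F^{-1}(1-e^{-t})$, $t\ge0$. Let $p_e$ be the probability that $e$ is not spanned by its predecessors in a uniformly random ordering of the elements. For continuous $F$, this is the probability that $e$ belongs to the minimal basis. Note that $\sum_e p_e=r$. Put $p=\max_e p_e$ and, for a given $0<\eps\le1$, define the \emph{effective size}
\begin{equation}\label{N}
N=r\quad\text{if }\eps<1,\qquad\qquad N=p^{-2}\sum_e p_e^3\quad\text{if }\eps=1 .
\end{equation}
In both cases $r^3/(pn)^2\le N\le r$. In particular, $N=r$ if the automorphisms of $\mathcal M$ act transitively on the elements, and $N$ is of order $n$ if $r$ is of order $n$.

We use the following conditions, in which $A$ and $\kappa$ are positive numbers.

\smallskip
\noindent{\bf (i)} {\it $\sum_{k=1}^{r}|c_k-c_{k+1}|\le1$, where $c_{r+1}=0$.}

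\smallskip
\noindent{\bf (ii)} {\it $H$ is finite, and $H(t+s)-H(t)\le As^{\eps}$ for all $t\ge0$ and $0\le s\le1$.}

\smallskip
\noindent{\bf (iii)} {\it $\sigma^2:=\Var L\ge\kappa A^2p^{2\eps}N$.}

\smallskip
Condition (ii) holds if $F^{-1}$ is H\"older of order $\eps$ on $[0,1]$. It also holds, with $\eps=1$, for the exponential law. Condition (iii) says that the variance has the largest order allowed by (i) and (ii); Proposition~\ref{var} gives sufficient conditions for it.

Let $\Phi$ be the standard normal distribution function, and define
\begin{equation}\label{I}
\Lambda(\theta)=\log\E e^{\theta(L-\E L)},\qquad I(x)=\sup_{\theta\ge0}\,[\theta\sigma x-\Lambda(\theta)].
\end{equation}

\begin{theorem}\label{thm1}
There are positive constants $c$ and $C$, depending only on $\eps$ and $\kappa$, with the following property. If {\rm (i)--(iii)} hold and $N\ge C$, then for $0\le x\le cN^{\eps/2}$
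\begin{equation}\label{main}
\left|\frac{\PP\{L-\E L>\sigma x\}}{[1-\Phi(x)]\,\exp\{x^2/2-I(x)\}}-1\right|\le C\,\frac{1+x}{N^{\eps/2}}
\end{equation}
and
\begin{equation}\label{expo}
\Bigl|I(x)-\frac{x^2}{2}\Bigr|\le Cx^2\Bigl(\frac{1+x}{\sqrt N}\Bigr)^{\eps}.
\end{equation}
\end{theorem}

The lower tail is covered by changing the signs of the $c_k$. The proofs of all the results are in Section~3. Combining \eqref{main} with \eqref{expo} gives the zone of normal convergence.

\begin{corollary}\label{cor1}
Under the conditions of Theorem~\ref{thm1}, with $C=C(\eps,\kappa)$ enlarged if necessary,
\[
\left|\frac{\PP\{L-\E L>\sigma x\}}{1-\Phi(x)}-1\right|\le C\,\frac{(1+x)^{2+\eps}}{N^{\eps/2}},\qquad 0\le x\le N^{\eps/(2(2+\eps))}.
\]
\end{corollary}

Thus the exponent of \cite{G17} is valid for all matroids. It is also exact in this class.

\begin{proposition}\label{sharp}
For each $0<\eps\le1$ there is a sequence of statistics \eqref{L}, satisfying {\rm (i)--(iii)} with fixed $F$, $A$, $\kappa$ and with $N\to\infty$, such that for every $a>0$
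\[
\liminf\frac{\PP\{L-\E L>\sigma x\}}{1-\Phi(x)}>1\qquad\text{at }x=aN^{\eps/(2(2+\eps))}.
\]
\end{proposition}

The variance condition holds in the main cases of interest.

\begin{proposition}\label{var}
Assume {\rm (i)} and {\rm (ii)}.

{\rm (a)} Let $\eps=1$, $c_k\equiv1$, and $H'\ge a>0$ a.e.\ on $[0,1/2]$. Then $\sigma^2\ge2^{-12}a^2\sum_e p_e^3$ for every matroid, so {\rm (iii)} holds with $\kappa=2^{-12}(a/A)^2$.

{\rm (b)} Let $F$ be continuous, $\rho>0$, and all $c_k\ge0$. Suppose that $c_k\ge\rho$ for $2l$ consecutive values of $k$, where $l\ge\rho n$. Then {\rm (iii)} holds for $n\ge n_0(\rho)$, with $\kappa$ depending only on $F$, $A$ and $\rho$.
\end{proposition}

By part (a), Theorem~\ref{thm1} has the following consequence.

\begin{corollary}\label{cor2}
Let $L$ be the minimal weight of a basis, the weights being uniform on $[0,1]$ or standard exponential. There are absolute constants $c,C>0$ such that, for every matroid with $N=p^{-2}\sum_ep_e^3\ge C$,
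\[
\PP\{L-\E L>\sigma x\}=[1-\Phi(x)]\,e^{x^2/2-I(x)}\Bigl(1+O\Bigl(\frac{1+x}{\sqrt N}\Bigr)\Bigr),\qquad0\le x\le c\sqrt N ,
\]
with an absolute constant in the $O$-term. Moreover, $|x^2/2-I(x)|\le Cx^2(1+x)/\sqrt N$ in this range.
\end{corollary}

For connected graphs of bounded average degree, such as lattice boxes, $N$ is of the order of the number of vertices. The same is true for connected edge-transitive graphs, such as complete graphs and hypercubes. For the minimal spanning $d$-acycle of the complete complex on $m$ vertices, over any field, $N=\binom{m-1}{d}$. In all these models Corollary~\ref{cor2} reaches probabilities that are exponentially small in $N$, with the range and the remainder known for independent sums. It shows that Chernoff's bound $e^{-I(x)}$ exceeds the true probability by the factor $(1+o(1))\sqrt{2\pi}\,x$ whenever $x\to\infty$ and $x=o(\sqrt N)$. As a by-product, Corollary~\ref{cor1} bounds the absolute error in the lattice problem of \cite{CS}, with uniform weights, by $O(m^{-d/2})$.

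Some comments on the scope of the theorem are in order. For sums, $x^2/2-I(x)$ is the usual term containing the Cram\'er series. In general we keep it in the form \eqref{I}, and we do not claim that it has a power series expansion in a fixed neighbourhood of $x/\sqrt N=0$. Also, Theorem~\ref{thm1} does not contain the theorem of \cite{G17}. We allow rougher coefficients and any matroid, but our H\"older condition is not confined to two points, and we normalize by the exact mean and variance.

For trimmed statistics, Winsorization as in \cite{G17} removes all conditions on the tails of $F$. Let $\varrho(u)$ be the expected rank of a random set containing each element independently with probability $u$.

\begin{theorem}\label{thm2}
Let $c_k=0$ unless $k_1\le k\le k_2$. Let $\rho>0$ and $0<u_1<u_2<1$ satisfy $\varrho(u_1)\le k_1-\rho r$ and $\varrho(u_2)\ge k_2+\rho r$. Let $\widetilde L$ be the statistic \eqref{L} computed from the variables $F^{-1}(u_1)\vee(X_e\wedge F^{-1}(u_2))$, and suppose that {\rm (i)--(iii)} hold for $\widetilde L$. Then the conclusions of Theorem~\ref{thm1} hold for $L$, with $\E L$, $\sigma$ and $I$ replaced by the corresponding quantities for $\widetilde L$, and with constants depending only on $\eps$, $\kappa$ and $\rho$.
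\end{theorem}

Here (ii) only asks that $F^{-1}$ be H\"older on $[u_1,u_2]$, and no moment of $F$ is needed.

\section{The method (a Stein identity under the conjugate law)}

In this section (i) and (ii) are assumed, and $C$ denotes absolute constants, not always the same.

\subsection*{The greedy algorithm in continuous time}

Let $\eta$ be a Poisson process of points $w=(e,t)\in\{1,\dots,n\}\times(0,\infty)$, with the intensity measure $dw$ given by
\[
\int\phi(w)\,dw=p\sum_e\int\phi(e,t)\,dt .
\]
Let $S_t$ be the set of elements that have a point at some time $\le t$. Put $R_t=\rk S_t$ and $T_k=\inf\{t:R_t\ge k\}$. The first points of the elements are independent exponential variables with rate $p$, so we may take $X_{(k)}=H(pT_k)$.

The statement of Theorem~\ref{thm1} is invariant under increasing affine maps of $L$. We therefore write $H(t)$ for $[H(pt)-H(0)]/(Ap^\eps)$ until the end of the proof of that theorem. Then
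\begin{equation}\label{H}
H(t+s)-H(t)\le s^\eps\quad(0\le s\le1),\qquad H(t+s)-H(t)\le1+s\quad(s\ge0),
\end{equation}
and (iii) reads $\sigma^2\ge\kappa N$.

Let $\tau_e^*$ be the first time at which $S_t$ spans $e$. The greedy algorithm accepts $e$ exactly when $\eta$ has a point $(e,t)$ with $t\le\tau_e^*$, and there is at most one such point. Taking expectations gives $p_e=p\,\E\tau_e^*$. Put
\[
m_e=\E\tau_e^*=p_e/p,\qquad a_e=1\ \ \text{if }\eps<1,\qquad a_e=m_e\ \ \text{if }\eps=1.
\]
Then $0<m_e\le a_e\le1$ and $N=p\sum_em_ea_e^2$.

For the rest of this section we Winsorize at a finite time $b$, and we restrict $\eta$ and $dw$ to times in $(0,b]$. No constant will depend on $b$. Thus, with $\Psi(i)=\sum_{k>i}c_k$,
\begin{equation}\label{Lb}
L=\sum_kc_kH(T_k\wedge b)=\int_0^b\Psi(R_s)\,dH(s),
\end{equation}
and $\sigma^2$ is the variance of this variable. Put $\tau_e=\tau_e^*\wedge b$ and, for $w=(e,t)$,
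\[
\chi_w=\one\{t\le\tau_e\},\qquad\alpha_w=(a_e+\tau_e-t)\chi_w,\qquad\zeta_e=1+\tau_e/m_e .
\]
We have $\alpha_w\le a_e\zeta_e\chi_w$ and $\alpha_w\le1+(\tau_e-t)^+$. Adding points to $\eta$ cannot increase $\alpha_w$.

By a \emph{functional} we mean a bounded measurable function $U$ of a finite configuration, in which multiple points are allowed. Write $D_wU(\eta)=U(\eta+\delta_w)-U(\eta)$. To describe second differences, define $\pi_s(e,j)=0$ if $S_{s-}$ spans $e$ or $j$. Otherwise, with $k=R_{s-}+1$, define
\[
\pi_s(e,j)=\begin{cases}|c_k|,&\rk(S_{s-}\cup\{e,j\})=k,\\ |c_k-c_{k+1}|,&\rk(S_{s-}\cup\{e,j\})=k+1.\end{cases}
\]

\begin{lemma}\label{lem1}
If the points of $\eta$ have distinct times, then for every $j$
\begin{equation}\label{two}
\sum_{(e,s)\in\eta}\pi_s(e,j)\le2 .
\end{equation}
Furthermore, let $0<h\le1$ and $M=h^{\eps-1}$. There is a functional $\bL$ such that
\begin{gather}
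|D_wL|\le\alpha_w,\qquad|D_w\bL|\le\alpha_w,\qquad|D_w(L-\bL)|\le h^\eps\alpha_w,\label{D1}\\
|D_{(e,t)}D_{(j,t')}\bL|\le M\int_{t\vee t'}^b\pi_s(e,j)\,ds .\label{D2}
\end{gather}
For $t<s$, the difference $D_{(e,t)}\bL-D_{(e,s)}\bL$ depends only on the points before time $s$, and its absolute value is at most $1+s-t$.
\end{lemma}

\begin{proof}
A point $(e,s)$ that falls under the first case in the definition of $\pi$ brings $j$ into the span. This happens at most once, and $|c_k|\le1$ by (i). A point that falls under the second case raises the rank from $k-1$ to $k$, which happens at most once for each $k$. Hence (i) gives \eqref{two}.

If $\eps=1$, let $\bar H=H$. Otherwise let $\bar H(t)=h^{-1}\int_t^{t+h}H(s)\,ds$. In both cases $\bar H$ satisfies \eqref{H}, $0\le\bar H'\le M$ and $0\le\bar H-H\le h^\eps$. Define $\bL$ by \eqref{Lb} with $\bar H$ in place of $H$.

Adding the point $(e,t)$ raises $R_s$ by one for $t\le s<\tau_e^*$ and leaves it unchanged otherwise. So, if $K$ is any of $H$, $\bar H$, $H-\bar H$,
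\begin{align*}
D_{(e,t)}\int_0^b\Psi(R_s)\,dK(s)&=-\int\one\{t\le s<\tau_e\}\,c_{R_s+1}\,dK(s)\\
&=-\sum_k(c_k-c_{k+1})\int\one\{t\le s<\tau_e\wedge T_k\}\,dK(s).
\end{align*}
By (i), the absolute value is at most the oscillation of $K$ on $[t,\tau_e]$. This proves \eqref{D1}. The same formula, restricted to the interval between the two times, proves the last assertion.

Finally, consider the mixed second difference of $S\mapsto\Psi(\rk S)$ in the elements $e$ and $j$. It vanishes if $S$ spans one of them. In the two remaining cases it equals $c_k$ and $c_k-c_{k+1}$ respectively, where $k=\rk S+1$. Integrating against $d\bar H$ gives \eqref{D2}.
\end{proof}

\subsection*{Changes of measure}

Let $Y$ be a functional and let $dQ=e^Yd\PP/\E e^Y$. Denote by $\E_t^Q$ and $\Cov_t^Q$ the conditional expectation and covariance given the points before time $t$. We use the version defined for every past: these points are frozen, and the others are integrated against the Poisson law weighted by $e^Y$. The superscript is omitted when $Q=\PP$. For $w=(e,t)$ put
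\[
\ell_w=e^{D_wY},\qquad\lambda_w=\E_t^Q\ell_w .
\]
Mecke's formula \cite{LP} gives $\E^Q\sum_{w\in\eta}\phi(w,\eta-\delta_w)=\E^Q\int\phi(w,\eta)\ell_w\,dw$. Taking $\phi$ predictable, we see that $\lambda_w\,dw$ is the compensator of $\eta$ under $Q$.

By the martingale representation theorem for point processes \cite[Ch.~III]{Br}, every functional can be written as
\begin{equation}\label{rep}
U=\E^QU+\int\nabla_wU\,[\eta(dw)-\lambda_w\,dw]
\end{equation}
with a predictable integrand. For bounded predictable $\phi$, Mecke's formula shows that
\[
\E^Q\Bigl[U\int\phi_w\,[\eta(dw)-\lambda_w\,dw]\Bigr]=\E^Q\int\phi_w\,[\ell_wU(\eta+\delta_w)-\lambda_wU]\,dw .
\]
This identifies the integrand (cf.\ \cite{FT}):
\begin{equation}\label{nabla}
\lambda_w\nabla_wU=\E_t^Q[\ell_wD_wU]+\Cov_t^Q(U,\ell_w).
\end{equation}
We take \eqref{nabla} as the definition of $\nabla_wU$ for all configurations. When $Q=\PP$, it reduces to $\E_tD_wU$.

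Apply \eqref{rep} with a frozen past, once under $Q$ and once under $\PP$. Writing $v=(i,s)$, we obtain for all functionals $U$, $U'$ and for every past
\begin{align}
\Cov_t^Q(U,U')&=\E_t^Q\int_{s>t}\lambda_v\nabla_vU\,\nabla_vU'\,dv,\label{cov}\\
\E_t^QU-\E_tU&=\E_t^Q\int_{s>t}(\lambda_v-1)\,\E_s[D_vU]\,dv.\label{shift}
\end{align}

We call $Q$ \emph{$\vartheta$-admissible} if $0\le\vartheta\le1/50$ and $|D_wY|\le\vartheta\alpha_w$ for all $w$ and all configurations. The law $\PP$ is $0$-admissible.

\begin{lemma}\label{lem2}
Let $Q$ be $\vartheta$-admissible and let $w=(e,t)$. Then
\begin{equation}\label{int}
\lambda_w\ge\tfrac12,\qquad|\lambda_w-1|\le C\vartheta a_e\chi_w,\qquad\E_t^Q\one\{\tau_e>t+s\}\le2e^{-s/(6m_e)}\quad(s\ge0).
\end{equation}
For every element $j$ and every non-decreasing function $q\ge0$,
\begin{equation}\label{G}
\E_t^Q\int_t^bq(s)\,p\sum_e\pi_s(e,j)\,ds\le4\,\E_t^Q\bigl[q(\tau_j)\one\{\tau_j\ge t\}\bigr].
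\end{equation}
\end{lemma}

\begin{proof}
Suppose first that $\lambda\ge1/2$ at all times after $t$. Retain each point $v$ after $t$ with probability $1/(2\lambda_v)$. The retained points have the non-random compensator $dv/2$. By Watanabe's theorem \cite[Ch.~II]{Br}, they form a Poisson process independent of the past. The retained points in a time interval of length $4m_e$ fail to span $e$ with probability $\PP\{\tau_e^*>2m_e\}\le1/2$. Using disjoint intervals, we get
\[
\E_t^Q\one\{\tau_e>t+s\}\le2^{-\lfloor s/(4m_e)\rfloor}\le2e^{-s/(6m_e)} .
\]

Now suppose only that $\lambda\ge1/2$ at all times after $t+1$, which is vacuous if $t+1\ge b$. The bound just proved gives $\E_t^Q\alpha_w\le2+\E_t^Q(\tau_e-t-1)^+\le14$. By Jensen's inequality, $\lambda_w\ge e^{-14\vartheta}\ge1/2$. Backward induction in steps of length one proves the first and third bounds in \eqref{int}. The second follows from the third, since $|\ell_w-1|\le\vartheta\alpha_we^{\vartheta\alpha_w}$.

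As $\pi$ is predictable and $\lambda\ge1/2$, the left side of \eqref{G} is at most
\[
2\,\E_t^Q\sum_{(e,s)\in\eta,\ s>t}q(s)\pi_s(e,j).
\]
The non-zero terms have $s\le\tau_j$, so \eqref{two} gives \eqref{G}.
\end{proof}

Most error terms will be bounded by the single variable $\Xi=p\sum_em_ea_e^2\exp\{\tau_e/(8m_e)\}$. Integration in $t$, and \eqref{int} at time zero, give
\begin{equation}\label{Xi}
\int a_e^2\zeta_e^3e^{\tau_e/10}\chi_w\,dw\le C\Xi,\qquad\E^Q\Xi\le CN\quad\text{for every admissible }Q .
\end{equation}
Put
\[
g_w=\E_tD_wL,\qquad V=\int g_wD_wL\,dw .
\]
By \eqref{D1} and \eqref{int}, $|g_w|\le Ca_e\chi_w$. By \eqref{cov}, $\E V=\E\int g_w^2\,dw=\sigma^2$. In particular, $\sigma^2\le CN$.

\begin{lemma}\label{lem3}
If $N\ge4$ and $Q$ is $\vartheta$-admissible, then $\E^Q|V-\sigma^2|\le CN(\vartheta+N^{-1/2})^\eps$.
\end{lemma}

\begin{proof}
Use Lemma~\ref{lem1} with $h=\vartheta+N^{-1/2}$, and define $\bar g$ and $\bar V$ from $\bL$ in the same way as $g$ and $V$ from $L$. By \eqref{D1} and \eqref{Xi}, $|V-\bar V|\le Ch^\eps\Xi$. For $v=(j,s)$,
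\[
D_v\bar V=\int\bar g_w\,D_vD_w\bL\,dw+\int D_v\bar g_w\,(D_w\bL)(\eta+\delta_v)\,dw .
\]
In the first integral $|\bar g_w|\le C$. In the second, let $w=(e,t)$. The factor $D_v\bar g_w$ vanishes for $t\le s$. For $t>s$ it equals $\E_tD_vD_w\bL$, which is determined by the points before $t$. The other factor is at most $\alpha_w$ in absolute value, and $\E_t\alpha_w\le C$. Hence \eqref{D2}, \eqref{G} and \eqref{int} give
\begin{align*}
\E_s|D_v\bar V|&\le C\,\E_s\int|D_vD_w\bL|\,dw\le CM\,\E_s\int_s^bu\,p\sum_e\pi_u(e,j)\,du\\
&\le CM(s+m_j)\chi_v\le CMa_j\zeta_j\chi_v .
\end{align*}
By \eqref{cov} and \eqref{Xi}, $\Var\bar V\le CM^2N$.

Let $U=|\bar V-\E\bar V|$, so that $|D_vU|\le|D_v\bar V|$. By \eqref{shift}, \eqref{int} and \eqref{Xi},
\[
\E^QU\le\E U+CM\vartheta\,\E^Q\Xi\le CM(\sqrt N+\vartheta N)=CNh^\eps .
\]
Replacing $\bar V$ by $V$, and $\E\bar V$ by $\sigma^2$, costs at most another $CNh^\eps$.
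\end{proof}

\subsection*{The conjugate law}

In the next two lemmas, $h$, $M$ and $\bL$ are as in Lemma~\ref{lem1}, $\theta\ge0$, and $Q$ is the law corresponding to $Y=\theta\bL$. We put $\beta=\theta M$, so that $\theta\le\beta$. The interaction of two elements at time $t$ under $Q$ is measured by
\[
\Gamma_t(e,j)=\lambda_{(j,t)}\nabla_{(j,t)}\ell_{(e,t)} .
\]

\begin{lemma}\label{lem4}
The kernel $\Gamma_t$ is symmetric. There is an absolute constant $\beta_0>0$ such that, for $\beta\le\beta_0$,
\begin{equation}\label{Gam}
p\sum_e|\Gamma_t(e,j)|\le C\beta\,\one\{t\le\tau_j\}
\end{equation}
for all $t$, all $j$ and all configurations. Moreover, for $w=(e,t)$, $v=(i,s)$ and $t<s$,
\begin{equation}\label{fac}
|\lambda_v\nabla_v\ell_w|\le2e^{\theta(s-t)}|\Gamma_s(e,i)| .
\end{equation}
\end{lemma}

\begin{proof}
Take $\beta_0\le1/50$, so that $Q$ is $\theta$-admissible. The case $\theta=0$ is trivial, so let $\theta>0$. By the last assertion of Lemma~\ref{lem1}, the ratio $\ell_{(e,t)}/\ell_{(e,s)}$ depends only on the points before $s$ and is at most $e^{\theta(1+s-t)}$. Such a factor can be taken out of $\nabla_{(i,s)}$. This proves \eqref{fac}.

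Fix $t$, and abbreviate the subscript $(e,t)$ to $e$. By \eqref{nabla},
\begin{equation}\label{split}
\Gamma_t(e,j)=\E_t^Q\bigl[\ell_e\ell_j(\exp\{\theta D_eD_j\bL\}-1)\bigr]+\Cov_t^Q(\ell_e,\ell_j).
\end{equation}
This expression is symmetric. It vanishes if $\tau_j<t$, because then $\ell_j=1$ whatever points are added.

The variable in the first term of \eqref{split} is $\ell_jD_j\ell_e$. By the mean value theorem, \eqref{D1} and \eqref{D2}, its absolute value is at most
\[
\theta\,|D_eD_j\bL|\,e^{\theta(\alpha_e+\alpha_j)}\le\beta\int_t^b\pi_s(e,j)\,e^{\theta(\alpha_e+\alpha_j)}\,ds .
\]
For $s\ge t$ we have $\alpha_e\le1+(s-t)+(\tau_e-s)^+$. So \eqref{int} and the Cauchy--Schwarz inequality give $\E_s^Qe^{\theta(\alpha_e+\alpha_j)}\le Ce^{2\theta(s-t)}$. We condition at time $s$ inside the integral and then apply \eqref{G}. The contribution of the first term to $p\sum_e|\Gamma_t(e,j)|$ is therefore at most
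\[
C\beta\,\E_t^Qe^{2\theta(\tau_j-t)^+}\le C\beta .
\]

Let $\gamma(t)$ be the supremum of $p\sum_e|\Gamma_s(e,j)|$ over $s\in[t,b]$, all $j$ and all configurations. This function is non-increasing, and it is bounded because $\bL$ is bounded. By \eqref{cov}, \eqref{fac}, \eqref{int} and the symmetry of $\Gamma$,
\begin{align*}
p\sum_e|\Cov_t^Q(\ell_e,\ell_j)|&\le8\,\E_t^Q\int_t^be^{2\theta(s-t)}\,p\sum_i|\Gamma_s(j,i)|\;p\sum_e|\Gamma_s(e,i)|\,ds\\
&\le8\int_t^be^{2\theta(s-t)}\gamma(s)^2\,\E_t^Q\one\{s\le\tau_j\}\,ds\\
&\le16\int_t^be^{-(s-t)/8}\gamma(s)^2\,ds .
\end{align*}
The last integral is non-increasing in $t$, since $\gamma$ is. Hence, for an absolute constant $C_1$,
\begin{equation}\label{ric}
\gamma(t)\le\gamma_1(t):=C_1\beta+16\int_t^be^{-(s-t)/8}\gamma(s)^2\,ds .
\end{equation}

The function $\gamma_1$ is continuous, and $\gamma_1(b)=C_1\beta$. If $\gamma_1\le2C_1\beta$ on $[t,b]$, then
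\[
\gamma_1(t)\le C_1\beta+512C_1^2\beta^2<2C_1\beta,
\]
provided $\beta_0<1/(512C_1)$. So $\gamma_1$ never reaches the value $2C_1\beta$, and \eqref{Gam} follows.
\end{proof}

\begin{lemma}\label{lem5}
If $\beta$ is at most a sufficiently small absolute constant, then there is a bounded predictable process $u$ such that, for every functional $U$,
\begin{equation}\label{stein0}
\Cov^Q(L,U)=\E^Q\int u_w\ell_wD_wU\,dw ,
\end{equation}
and, for $w=(e,t)$,
\begin{equation}\label{ug}
|u_w-g_w|\le C(\beta+h^\eps)\,a_e\zeta_e\,e^{\tau_e/40}\chi_w .
\end{equation}
\end{lemma}

\begin{proof}
We first compare $\nabla L$ with $g$. Let $K$ be the supremum of $|\nabla_wL|$ over all $w$ and all configurations. It is finite because $L$ is bounded. By \eqref{cov}, Lemma~\ref{lem4} and \eqref{int},
\[
|\Cov_t^Q(L,\ell_w)|\le CK\beta\,\E_t^Q\int_t^be^{\theta(s-t)}\one\{s\le\tau_e\}\,ds\le CK\beta m_e\chi_w .
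\]
Thus \eqref{nabla} gives $K\le C+CK\beta$, so $K\le C$ when $\beta$ is small. Using \eqref{nabla} again, together with the bounds on $|\ell_w-1|$ and $|\lambda_w-1|$, we get
\[
|\nabla_wL-\E_t^QD_wL|\le C\beta a_e\chi_w .
\]

Next apply \eqref{shift} to the functional $D_w\bL$. For $s>t$, \eqref{D2} and \eqref{G} give
\[
p\sum_i\E_s|D_{(i,s)}D_w\bL|\le4M\one\{s\le\tau_e\}.
\]
Since $|\lambda_v-1|\le C\theta$, it follows that
\[
|\E_t^QD_w\bL-\E_tD_w\bL|\le C\beta\,\E_t^Q(\tau_e-t)^+\le C\beta m_e\chi_w .
\]
By \eqref{D1}, replacing $\bL$ by $L$ here costs at most $Ch^\eps a_e\chi_w$. Altogether,
\begin{equation}\label{ng}
|\nabla_wL-g_w|\le C(\beta+h^\eps)a_e\chi_w .
\end{equation}

Now define $u$, for each configuration, by the Volterra equation
\begin{equation}\label{volt}
u_v=\nabla_vL+\int_{t<s}u_w\,\nabla_v\ell_w\,dw,\qquad v=(i,s),\quad w=(e,t).
\end{equation}
The kernel is bounded, so successive approximations converge to a bounded predictable solution. By Lemma~\ref{lem4}, the function $u^*(s)=\max_i|u_{(i,s)}|$ satisfies
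\[
u^*(s)\le K+C\beta\int_0^se^{\theta(s-t)}u^*(t)\,dt .
\]
Gronwall's inequality gives $u^*(s)\le Ke^{(\theta+C\beta)s}$, and $\theta+C\beta\le1/40$ when $\beta$ is small. Substituting this in \eqref{volt} and using \eqref{Gam}, we find
\[
|u_v-\nabla_vL|\le C\beta s\,e^{s/40}\chi_v .
\]
If $\chi_v=1$, then $s\le\tau_i\le a_i\zeta_i$. Together with \eqref{ng}, this proves \eqref{ug}.

Finally, since $u$ is predictable, \eqref{nabla}, \eqref{cov} and Fubini's theorem give
\begin{align*}
\E^Q\int u_w\ell_wD_wU\,dw&=\E^Q\int u_w\bigl[\lambda_w\nabla_wU-\Cov_t^Q(U,\ell_w)\bigr]\,dw\\
&=\E^Q\int\lambda_v\nabla_vU\Bigl[u_v-\int_{t<s}u_w\nabla_v\ell_w\,dw\Bigr]dv .
\end{align*}
By \eqref{volt} and \eqref{cov}, the last expression is $\Cov^Q(L,U)$.
\end{proof}

We close this section with the sources of the tools. The passage to a Winsorized and smoothed statistic follows the plan of \cite{G17}, although we smooth the quantile function rather than the coefficients. Formula \eqref{nabla} is a Clark--Ocone formula of the kind studied by Flint and Torrisi \cite{FT}. Privault and Torrisi \cite{PT} combined Clark--Ocone formulas with Stein's method. Bounding a quantity such as $V$ through second differences is the idea of the second order Poincar\'e inequalities; see Last et al.\ \cite{LPS}. Stein's method was applied to Cram\'er type problems by Rai\v c \cite{Ra} and by Chen et al.\ \cite{CFS}. Inequality \eqref{ric} resembles the Hessian estimates along the Polchinski flow in Bauerschmidt and Bodineau \cite{BB}.

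\section{Proofs of the main results}

\noindent{\bf Proof of Theorem~\ref{thm1}.}
Constants may now depend on $\eps$ and $\kappa$. We first treat the Winsorized variable \eqref{Lb}, assuming that its variance satisfies $\sigma^2\ge\kappa N/2$. Thus $\sigma^2$ is of exact order $N$. The Winsorization is removed at the end.

\medskip
\noindent{\bf Proof of \eqref{expo}.}
Let $\PP^\theta$ be the law with density proportional to $e^{\theta L}$, and let $\E^\theta$ be its expectation. This law is $\theta$-admissible for $0\le\theta\le1/50$. By \eqref{cov} under $\PP$,
\[
\Lambda'(\theta)=\frac{\Cov(L,e^{\theta L})}{\E e^{\theta L}}=\E^\theta\int g_w(e^{\theta D_wL}-1)\,dw=\theta\,\E^\theta V+O(\theta^2\E^\theta\Xi).
\]
By \eqref{Xi} and Lemma~\ref{lem3},
\begin{equation}\label{Lam}
\Lambda'(\theta)=\theta\sigma^2\bigl[1+O\bigl((\theta+N^{-1/2})^\eps\bigr)\bigr].
\end{equation}
Hence there is a constant $\theta_*>0$ such that, for large $N$,
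\begin{equation}\label{Lam2}
\tfrac12\theta\sigma^2\le\Lambda'(\theta)\le\tfrac32\theta\sigma^2,\qquad0\le\theta\le\theta_* .
\end{equation}

Let $0\le x\le cN^{\eps/2}$, with $c$ so small that $x\le\theta_*\sigma/8$. From now on $\theta$ is the solution of $\Lambda'(\theta)=\sigma x$, and $y=\theta\sigma$. Then $2x/3\le y\le2x$, $\E^\theta L=\E L+\sigma x$ and $I(x)=xy-\Lambda(\theta)$. Put $\delta=((1+x)/\sqrt N)^\eps$. Relation \eqref{Lam} and its integral give
\begin{equation}\label{xy}
y=x(1+O(\delta)),\qquad\Lambda(\theta)=\tfrac12y^2(1+O(\delta)).
\end{equation}
This proves \eqref{expo}.

\medskip
\noindent{\bf Reduction of \eqref{main}.}
Put
\[
W=\frac{L-\E^\theta L}{\sigma},\qquad\psi(z)=e^{-yz}\one\{z>0\},\qquad\Delta=\frac{1+y}{N^{\eps/2}},
\]
and
\[
\mu(z)=e^{z^2/2}[1-\Phi(z)]=\frac1{\sqrt{2\pi}}\int_0^\infty e^{-zs-s^2/2}\,ds .
\]
For $z\ge0$, $\mu(z)$ is of exact order $1/(1+z)$, and $|\mu'(z)|\le C/(1+z)^2$. Since $\delta\le C\Delta$, \eqref{xy} gives $\mu(y)=\mu(x)(1+O(\Delta))$. Cram\'er's change of measure gives
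\[
\PP\{L-\E L>\sigma x\}=e^{-I(x)}\,\E^\theta\psi(W).
\]
So \eqref{main} will follow from
\begin{equation}\label{goal}
|\E^\theta\psi(W)-\mu(y)|\le\frac{C\Delta}{1+y}.
\end{equation}
By decreasing $c$ and increasing the lower bound on $N$, we can make $\Delta$ smaller than any given constant.

\medskip
\noindent{\bf A Stein inequality.}
Apply Lemma~\ref{lem5} with $h=N^{-1/2}$. Then $\theta\le\beta\le C\Delta$ and $h^\eps\le\Delta$. We may assume that $\theta\le1/100$. Put
\[
G_w=u_we^{\theta D_wL},\qquad\Upsilon=\int u_w\bigl(e^{\theta D_wL}-e^{\theta D_w\bL}\bigr)\,dw .
\]
By \eqref{ug}, \eqref{D1} and \eqref{Xi},
\begin{equation}\label{Gw}
|G_w-g_w|\le C\Delta\,a_e\zeta_ee^{\tau_e/20}\chi_w,\qquad|G_w|\le Ca_e\zeta_ee^{\tau_e/20}\chi_w,\qquad|\Upsilon|\le C\theta h^\eps\Xi .
\end{equation}

Let $f$ be a bounded Lipschitz function. In \eqref{stein0} take $U=e^{\theta(L-\bL)}f(W)$, and divide by $\E^Qe^{\theta(L-\bL)}$. This gives
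\[
\E^\theta[(L-\E^QL)f(W)]=\E^\theta\int G_wD_wf(W)\,dw+\E^\theta[\Upsilon f(W)] .
\]
The choice $f=1$ shows that $\E^\theta L-\E^QL=\E^\theta\Upsilon$. Therefore
\begin{equation}\label{stein1}
\E^\theta[Wf(W)]=\frac1\sigma\,\E^\theta\int G_wD_wf(W)\,dw+\frac1\sigma\,\E^\theta[(\Upsilon-\E^\theta\Upsilon)f(W)] .
\end{equation}
Here $\E^\theta|\Upsilon|/\sigma\le Cyh^\eps\le C\Delta$.

Fix an everywhere defined version $f'$ of the derivative, and put
\[
\omega_w=\sup_{|s|\le\alpha_w/\sigma}|f'(W+s)-f'(W)| .
\]
Then $|\sigma D_wf(W)-f'(W)D_wL|\le\alpha_w\omega_w$. Also, by \eqref{Gw} and \eqref{Xi}, $\int G_wD_wL\,dw$ differs from $V$ by at most $C\Delta\Xi$. Hence \eqref{stein1} yields
\begin{equation}\label{stein}
\begin{split}
|\E^\theta[f'(W)-Wf(W)]|\le{}&\frac CN\,\E^\theta\bigl[(|V-\sigma^2|+\Delta\Xi)\,|f'(W)|\bigr]\\
&+\frac CN\,\E^\theta\int|G_w|\alpha_w\omega_w\,dw+C\Delta\sup|f| .
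\end{split}
\end{equation}
For the second term we shall use the following consequence of \eqref{Gw} and \eqref{Xi}:
\begin{equation}\label{jump}
\int|G_w|\,\alpha_w(1+\alpha_w)e^{\alpha_w/100}\,dw\le C\Xi .
\end{equation}

Put $\phi_\xi(z)=e^{-\xi|z|}$ for $0\le\xi\le\sigma/100$. The law with density proportional to $e^{\theta L}\phi_\xi(W)$ is $(\theta+\xi/\sigma)$-admissible. Applying \eqref{Xi} and Lemma~\ref{lem3} to this law, we obtain the localized bounds
\begin{equation}\label{loc}
\begin{split}
\E^\theta[\Xi\,\phi_\xi(W)]&\le CN\,\E^\theta\phi_\xi(W),\\
\E^\theta[|V-\sigma^2|\,\phi_\xi(W)]&\le CN\bigl(\Delta+(\xi/\sigma)^\eps\bigr)\,\E^\theta\phi_\xi(W).
\end{split}
\end{equation}

\medskip
\noindent{\bf A concentration bound.}
We claim that there is a constant $0<\vartheta_1\le1/100$ such that
\begin{equation}\label{conc}
\E^\theta\phi_\xi(W)\le C/\xi,\qquad0<\xi\le\vartheta_1\sigma .
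\end{equation}
First take $f(z)=(-1)\vee(z\wedge1)$ in \eqref{stein}. Since $|f'|\le1$ and $\omega_w\le1$, we get $\E^\theta[Wf(W)]\le C$, and hence $\E^\theta|W|\le C$.

Next take $f(z)=\int_0^z\phi_\xi(s)\,ds$. Then $|f|\le1/\xi$ and $\omega_w\le\vartheta_1\alpha_we^{\alpha_w/100}\phi_\xi(W)$. By \eqref{stein}--\eqref{loc},
\[
\E^\theta\phi_\xi(W)\le C/\xi+C(\Delta+\vartheta_1^\eps)\,\E^\theta\phi_\xi(W),
\]
where $C$ does not depend on $\vartheta_1$. Choose $\vartheta_1$ and $\Delta$ so small that the last coefficient is at most $1/2$. This proves \eqref{conc}. We may also assume that $\theta\le\vartheta_1$. Then \eqref{conc} and the bound $\phi_y\le1$ give $\E^\theta\phi_y(W)\le C/(1+y)$.

\medskip
\noindent{\bf Proof of \eqref{goal}.}
The continuous function
\[
f(z)=\sqrt{2\pi}\times\begin{cases}-\mu(y)\mu(-z),&z\le0,\\ \mu(y)\mu(z)-e^{-yz}\mu(y+z),&z>0,\end{cases}
\]
solves Stein's equation $f'(z)=zf(z)+\psi(z)-\mu(y)$. We use this equation to define $f'(0)$. The left side of \eqref{stein} is then the left side of \eqref{goal}. The bounds on $\mu$ and $\mu'$ show that
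\[
|f(z)|+|zf(z)|\le\frac C{1+y},\qquad|f'(z)|\le\phi_y(z)+\frac C{1+y},
\]
and that $zf(z)$ is Lipschitz with an absolute constant.

Use \eqref{loc} with $\xi=0$ and with $\xi=y$, noting that $(y/\sigma)^\eps\le C\Delta$. It follows that the first term on the right of \eqref{stein} is at most $C\Delta/(1+y)$. The third term has the same bound.

For the second term, observe that
\[
|\psi(z+s)-\psi(z)|\le\one\{|z|\le|s|\}+y|s|e^{y|s|}\phi_y(z),
\]
and that $\one\{|W|\le\alpha_w/\sigma\}\le e^{\vartheta_1\alpha_w}\phi_{\vartheta_1\sigma}(W)$. Hence
\[
\omega_w\le C(1+\alpha_w)e^{\alpha_w/100}\bigl[\sigma^{-1}+\phi_{\vartheta_1\sigma}(W)+\theta\phi_y(W)\bigr].
\]
By \eqref{jump}, \eqref{loc} and \eqref{conc}, the second term on the right of \eqref{stein} is at most
\[
\frac C\sigma+\frac{C\theta}{1+y}\le\frac C\sigma\le\frac{C\Delta}{1+y}.
\]
This proves \eqref{goal}, and with it the theorem for the Winsorized variable.

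\medskip
\noindent{\bf Removal of the Winsorization.}
Write $L_b$, $\sigma_b$, $\Lambda_b$, $I_b$ for the quantities considered so far, and let $L$ again be the original statistic. Keep the matroid fixed and let $b\to\infty$. We have $L_b=L$ for $b\ge T_r$, and $|L_b|\le r(1+T_r)$. So $L_b\to L$ almost surely and in mean square. In particular $\sigma_b^2\ge\kappa N/2$ for large $b$.

By \eqref{Lam2}, $\Lambda_b(\theta_*)$ stays bounded. Uniform integrability gives $\Lambda_b\to\Lambda$ on $[0,\theta_*)$. These functions are continuous and non-decreasing there, so the convergence is uniform on $[0,\theta_*/2]$. Again by \eqref{Lam2}, the concave function $\theta\mapsto\theta\sigma_bx-\Lambda_b(\theta)$ is non-positive at $\theta_*/2$, and the same holds in the limit. Thus the suprema defining $I_b(x)$ and $I(x)$ may be taken over $[0,\theta_*/2]$. It follows that $I_b(x)\to I(x)$ and that $I$ is continuous on our range.

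Therefore \eqref{expo} passes to the limit. So does \eqref{main}, at every $x$ that is not an atom of $(L-\E L)/\sigma$. After decreasing $c$ slightly, right continuity gives \eqref{main} at the remaining points. \qed

\medskip
\noindent{\bf Proof of Theorem~\ref{thm2}.}
Write $X_e=F^{-1}(U_e)$ with independent uniform variables $U_e$, and put $Z(u)=\rk\{e:U_e\le u\}$. We have $L=\widetilde L$ unless $Z(u_1)\ge k_1$ or $Z(u_2)<k_2$.

The rank is a self-bounding function: deleting one element of a set lowers it by $0$ or $1$, and these losses add up to at most the rank of the set. For such a function $Z$ of independent variables, Boucheron et al.\ \cite{BLM} proved that each of the events $\{Z\ge\E Z+s\}$ and $\{Z\le\E Z-s\}$ has probability at most $\exp\{-s^2/(2\E Z+2s/3)\}$. Taking $s=\rho r$, we get
\[
\PP\{L\ne\widetilde L\}\le2e^{-\rho^2r/3}.
\]

Apply Theorem~\ref{thm1} to $\widetilde L$. If $c$ is small and $N$ is large, then \eqref{expo} and $N\le r$ give $I(x)\le x^2\le\rho^2r/6$. The denominator in \eqref{main} equals $\mu(x)e^{-I(x)}$. So replacing $\widetilde L$ by $L$ in the event changes the ratio by at most
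\[
C(1+x)e^{-\rho^2r/6}\le C(1+x)N^{-\eps/2},
\]
as required. \qed

\medskip
\noindent{\bf Proof of Proposition~\ref{var}.}
We use the Poisson model with rate one for each element, the original function $H$, and $b=\infty$. Then $\E\tau_e=p_e$. Keeping only the first term in the Fock space expansion of the variance \cite[Ch.~18]{LP}, we have
\begin{equation}\label{first}
\sigma^2\ge\sum_e\int_0^\infty(\E D_{(e,t)}L)^2\,dt .
\end{equation}

(a) Here $-D_{(e,t)}L=(H(\tau_e)-H(t))^+$. The points after time $t$ may span $e$ by themselves, so $\PP\{\tau_e>t+s\}\le\PP\{\tau_e>t\}\PP\{\tau_e>s\}$. Integration in $s$ and $t$ gives $\E\tau_e^2\le2p_e^2$. By the Paley--Zygmund inequality, $\PP\{\tau_e\ge p_e/2\}\ge1/8$. Hence $|\E D_{(e,t)}L|\ge ap_e/32$ for $t\le p_e/4$, and \eqref{first} gives the claim.

(b) Let $c_k\ge\rho$ for $k_0<k\le k_0+2l$, and put $T_0=0$. While $R_s<k_0+l$, at least $l$ elements are not spanned by $S_s$. The formula for $D_wL$ in the proof of Lemma~\ref{lem1} therefore gives
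\[
-\sum_e\int_0^1D_{(e,t)}L\,dt\ge\rho l\int_{T_{k_0}}^{T_{k_0+l}}(s\wedge1)\,dH(s).
\]
We can write $T_k-T_{k-1}=Z_k/n_k$, where the $Z_k$ are independent standard exponential variables and $n_k$ is the number of elements not spanned after $k-1$ steps. For $k\le k_0+l$ we have $l\le n_k\le n$. By the law of large numbers, for $n\ge n_0(\rho)$ the event
\[
T_{k_0+l}-T_{k_0}\ge\rho/2,\qquad T_{k_0+l}\le2/\rho
\]
has probability at least $1/2$. Since $H$ is continuous and strictly increasing, the last integral is at least some $c(F,\rho)>0$ on this event. The Cauchy--Schwarz inequality and \eqref{first} now give $\sigma^2\ge c'(F,\rho)\,n$. It remains to note that $p^{2\eps}N\le n$. \qed

\medskip
\noindent{\bf Proof of Proposition~\ref{sharp}.}
For $\eps=1$, take the sum of $n$ standard exponential variables. Then $N=n$, and by Cram\'er's theorem the ratio tends to $e^{a^3/3}$.

Let $\eps<1$. Take $n=2r$, let $L$ be the sum of the $r$ smallest observations, and let $F^{-1}(1/2+s)=\operatorname{sign}(s)|s|^\eps$ for $|s|\le1/2$. Conditions (i) and (ii) hold, and (iii) follows from Proposition~\ref{var}(b). For every real $\xi$,
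\[
L\ge L(\xi):=\sum_e(X_e\wedge\xi)-r\xi .
\]
Let $\nu$ be the number of negative observations. Then $0\le L-L(0)\le|\nu-r|\,|X_{(r)}|$, and the $L^2$-norm of this bound is $O(n^{(1-\eps)/2})$. With $s_\xi^2=\Var(X_1\wedge\xi)$, we obtain
\[
\E L=\E L(0)+O(n^{(1-\eps)/2}),\qquad\sigma=s_0\sqrt n\,(1+O(n^{-\eps/2})).
\]

Now let $\xi=v^\eps$ with $v>0$ small. We have $X_1\wedge\xi=(X_1\wedge0)+(X_1^+\wedge\xi)$. The second summand has mean at least $\xi(1/2-v)$, and the product of the two summands is zero. Hence, for some constant $d>0$,
\[
\E L(\xi)\ge\E L(0)-nv^{1+\eps},\qquad s_\xi\ge s_0(1+dv^\eps).
\]
Take $x=ar^{\eps/(2(2+\eps))}$ and $v=ds_0x/(2\sqrt n)$. Then $n^{-\eps/2}=o(v^\eps)$, and the preceding estimates give
\[
\PP\{L-\E L>\sigma x\}\ge\PP\{L(\xi)-\E L(\xi)>x's_\xi\sqrt n\},\qquad x'=x\bigl[1-(d/2+o(1))v^\eps\bigr].
\]
The summands of $L(\xi)$ are i.i.d.\ and uniformly bounded, their variances are bounded away from zero, and $x'=o(n^{1/6})$. By Cram\'er's theorem for bounded summands \cite{Fe}, the last probability is $[1-\Phi(x')](1+o(1))$. Finally, $x^2v^\eps$ is a positive constant, so $[1-\Phi(x')]/[1-\Phi(x)]$ tends to a limit greater than one. \qed

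\begin{thebibliography}{99}\small

\bibitem{Al} A. Aleskeviciene, Large and moderate deviations for $L$-statistics, \emph{Lithuanian Math. J.} 31 (1991), 145--156.

\bibitem{BB} R. Bauerschmidt and T. Bodineau, Log-Sobolev inequality for the continuum sine-Gordon model, \emph{Comm. Pure Appl. Math.} 74 (2021), 2064--2113.

\bibitem{BZ} V. Bentkus and R. Zitikis, Probabilities of large deviations for $L$-statistics, \emph{Lithuanian Math. J.} 30 (1990), 215--222.

\bibitem{Bj} S. Bjerve, Error bounds for linear combinations of order statistics, \emph{Ann. Statist.} 5 (1977), 357--369.

\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart, A sharp concentration inequality with applications, \emph{Random Structures Algorithms} 16 (2000), 277--292.

\bibitem{Br} P. Br\'emaud, \emph{Point Processes and Queues: Martingale Dynamics}, Springer, 1981.

\bibitem{CVV} H. Callaert, M. Vandemaele and N. Veraverbeke, A Cram\'er type large deviation theorem for trimmed linear combinations of order statistics, \emph{Comm. Statist. Theory Methods} 11 (1982), 2689--2698.

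\bibitem{CS} S. Chatterjee and S. Sen, Minimal spanning trees and Stein's method, \emph{Ann. Appl. Probab.} 27 (2017), 1588--1645.

\bibitem{CFS} L. H. Y. Chen, X. Fang and Q.-M. Shao, From Stein identities to moderate deviations, \emph{Ann. Probab.} 41 (2013), 262--293.

\bibitem{Fe} W. Feller, Generalization of a probability limit theorem of Cram\'er, \emph{Trans. Amer. Math. Soc.} 54 (1943), 361--372.

\bibitem{Fl} A. D. Flaxman, The lower tail of the random minimum spanning tree, \emph{Electron. J. Combin.} 14 (2007), N3.

\bibitem{FT} I. Flint and G. L. Torrisi, A Clark--Ocone formula for temporal point processes and applications, \emph{Ann. Probab.} 45 (2017), 3266--3292.

\bibitem{Fr} A. M. Frieze, On the value of a random minimum spanning tree problem, \emph{Discrete Appl. Math.} 10 (1985), 47--56.

\bibitem{G17} N. Gribkova, Cram\'er type large deviations for trimmed $L$-statistics, \emph{Probab. Math. Statist.} 37 (2017), 101--118; arXiv:1507.02403.

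\bibitem{G16} N. Gribkova, Cram\'er type moderate deviations for trimmed $L$-statistics, arXiv:1608.05015 (2016).

\bibitem{HJQZ} R. Helmers, B.-Y. Jing, G. Qin and W. Zhou, Saddlepoint approximations to the trimmed mean, \emph{Bernoulli} 10 (2004), 465--501.

\bibitem{Ja} S. Janson, The minimal spanning tree in a complete graph and a functional limit theorem for trees in a random graph, \emph{Random Structures Algorithms} 7 (1995), 337--355.

\bibitem{KTY} S. Kanazawa, K. D. Trinh and D. Yogeshwaran, Normal approximation for statistics of randomly weighted complexes, arXiv:2312.07771 (2023).

\bibitem{LPS} G. Last, G. Peccati and M. Schulte, Normal approximation on Poisson spaces: Mehler's formula, second order Poincar\'e inequalities and stabilization, \emph{Probab. Theory Related Fields} 165 (2016), 667--723.

\bibitem{LP} G. Last and M. Penrose, \emph{Lectures on the Poisson Process}, Cambridge University Press, 2017.

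\bibitem{Ox} J. Oxley, \emph{Matroid Theory}, 2nd ed., Oxford University Press, 2011.

\bibitem{Pe} V. V. Petrov, \emph{Sums of Independent Random Variables}, Springer, 1975.

\bibitem{PT} N. Privault and G. L. Torrisi, Probability approximation by Clark--Ocone covariance representation, \emph{Electron. J. Probab.} 18 (2013), no.~91.

\bibitem{Ra} M. Rai\v c, CLT-related large deviation bounds based on Stein's method, \emph{Adv. Appl. Probab.} 39 (2007), 731--752.

\bibitem{VV} M. Vandemaele and N. Veraverbeke, Cram\'er type large deviations for linear combinations of order statistics, \emph{Ann. Probab.} 10 (1982), 423--434.

\end{thebibliography}

\end{document}
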